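\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\q}{\mathsf q}
\newcommand{\pp}{\mathsf p}
\newcommand{\yy}{\mathsf y}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\du}{\,\frac{\mathrm du}{u^2}}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\begin{document}
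\title{The Free Energy of the Enriched Continuous Random Energy Model for Arbitrary Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alban, Ho and Ko coupled the continuous random energy model (CREM) to a Ruelle probability cascade. They found the limiting free energy when the covariance function satisfies $A(x)\le x$ and has a finite left derivative at $1$. We find it for every covariance function. The limit is explicit, and at positive times it is a classical solution of their Hamilton--Jacobi equation, whether or not $A$ is convex.

If $A(x)\le Lx$ for some $L$, the error at size $N$ is $O(N^{-2/3})$, and it is $O(N^{-1}\ln N)$ if $L=1$. The exponent $2/3$ is optimal. When $A$ is $C^2$ with $A''<0$, the enriching path is $C^1$ with positive derivative, and the model is outside its high-temperature phase, we identify the coefficient of $N^{-2/3}$. It is positive and is expressed through Brownian motion with a parabolic drift.
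\end{abstract}

\section{Introduction}

The continuous random energy model (CREM) of Bovier and Kurkova \cite{BK} is a Gaussian process on the leaves of a binary tree, whose covariance is an increasing function $A$ of the depth of the last common ancestor. It extends Derrida's generalized random energy model (GREM) \cite{Derrida}. Its free energy is known for every $A$, which makes it a useful test for general methods in the theory of spin glasses.

Alban, Ho and Ko \cite{AHK} used it to test the Hamilton--Jacobi method. They added a field indexed by a Ruelle cascade, and proved that the free energy of this enriched model converges to a Hopf formula under two hypotheses. The first is the weak correlation condition $A(x)\le x$, under which the limit does not depend on $A$. The second is that $A$ has a finite left derivative at $1$. They showed by an example that their formula can fail without the first hypothesis, and they left the removal of both hypotheses open \cite[Section~6]{AHK}.

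We remove both, and we explain the failure of the Hopf formula. For $A(x)\le Lx$ we also obtain the optimal general rate of convergence. For smooth, strictly concave $A$ and smooth, strictly increasing paths, in the precise sense of Theorem~\ref{thm:second}, we compute the second term of the expansion.

\subsection{Notation and Definitions}

We write $c=\ln2$ throughout, and we use ``increasing'' in the weak sense. A \emph{covariance function} is a right-continuous increasing map $A\colon[0,1]\to[0,1]$ with $A(0)=0$ and $A(1)=1$. Its concave hull $\hat A$ is a continuous covariance function. For words $\sigma,\tilde\sigma$, we denote by $\sigma|_i$ the prefix of length $i$ and by $\sigma\wedge\tilde\sigma$ the length of the longest common prefix.

Let $Q$ be the set of right-continuous increasing paths $\q\colon[0,1)\to[0,\infty)$, and let $Q_r=Q\cap L^r$. A \emph{step path} is an element of $Q$ of the form $\q=\sum_{k=0}^Mq_k\one_{[\zeta_k,\zeta_{k+1})}$, with $0=\zeta_0<\dots<\zeta_{M+1}=1$. The associated \emph{Ruelle cascade} $(v_\alpha)_{\alpha\in\N^M}$ is built as follows. For $1\le k\le M$, the children of each vertex in $\N^{k-1}$ are marked with the ordered atoms of an independent Poisson process on $(0,\infty)$ of intensity $\zeta_ky^{-1-\zeta_k}\dd y$. Then $v_\alpha$ is the product of the marks on the path to $\alpha$, normalized so that $\sum_\alpha v_\alpha=1$.

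Let $H_N^A$ and $Y_\q$ be centered Gaussian processes, independent of each other and of the cascade, with
\[
\E[H^A_N(\sigma)H^A_N(\tilde\sigma)]=NA\Big(\frac{\sigma\wedge\tilde\sigma}N\Big),\qquad
\E[Y_\q(\sigma,\alpha)Y_\q(\tilde\sigma,\tilde\alpha)]=(\sigma\wedge\tilde\sigma)\,q_{\alpha\wedge\tilde\alpha}.
\]
For $t\ge0$, the \emph{enriched free energy} of \cite{AHK} is
\begin{equation}
F_N(t,\q)=-\frac1N\,\E\ln\sum_{\alpha\in\N^M}v_\alpha\sum_{\sigma\in\{-1,1\}^N}
\exp\Big(\sqrt{2t}\,H_N^A(\sigma)-Nt+\sqrt2\,Y_\q(\sigma,\alpha)-Nq_M\Big).
\end{equation}
By \cite[Proposition~1.2]{AHK}, it depends on $\q$ only as a function, and it extends to $\q\in Q_1$ with
\begin{equation}\label{eq:lip}
|F_N(t,\q)-F_N(t,\tilde\q)|\le\|\q-\tilde\q\|_1.
\end{equation}
We add a superscript $A$ when several covariance functions are compared. Our first result identifies the limit.

\begin{theorem}\label{thm:main}
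For every covariance function $A$, every $t\ge0$ and every $\q\in Q_1$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}F_N(t,\q)=f(t,\q)\coloneqq-\ln2+\int_0^1\max_{x\in[0,1]}\Big\{tA(x)+x\Big(\q(u)-\frac{\ln2}{u^2}\Big)\Big\}\dd u.
\end{equation}
\end{theorem}

The maximum is attained because $A$ is upper semicontinuous. We write $\pp_{t,\q}(u)$ for the largest maximizer, with $\pp_{t,\q}(0)=0$.

\begin{remark}
The maximum is unchanged if $A$ is replaced by $\hat A$. Hence
\begin{equation}\label{eq:average}
f(t,\q)=\int_0^1\Psi\big(\q+t\hat A'(x)\big)\dd x,\qquad\text{where}\quad
\Psi(\q)\coloneqq-c+\int_0^1\Big(\q(u)-\frac c{u^2}\Big)_+\dd u.
\end{equation}
At $t=0$ this is \cite[Theorem~1.7]{AHK}, and at $\q=0$ it is the formula of \cite{BK}. If $A(x)\le x$, then $\hat A'=1$ and
\[
f(t,\q)=\Psi(\q+t)=\sup_{\lambda\in[0,1)}\Big\{\lambda t+\int_{1-\lambda}^1\q(u)\dd u-\frac{\ln2}{1-\lambda}\Big\}.
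\]
This is \cite[Theorem~1.3]{AHK} without the hypothesis on the left derivative. In particular it covers the random energy model $A=\one_{\{1\}}$.
\end{remark}

\begin{theorem}\label{thm:rate}
Suppose that $A(x)\le Lx$ on $[0,1]$ and that $tL+\|\q\|_1\le\bar a$, where $\bar a>0$. There is a constant $C$, depending only on $\bar a$, such that for all $N\ge2$,
\[
-\frac CN\le F_N(t,\q)-f(t,\q)\le\frac C{N^{2/3}}.
\]
If $L=1$, the upper bound can be replaced by $CN^{-1}\ln N$.
\end{theorem}

To describe the second term, let $B$ be a standard Brownian motion. For $\theta>0$, set
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=-\lim_{T\to\infty}\frac1T\ln\E\exp\Big(-\int_0^T\max_{y\in[0,T]}\big\{B_y-B_s-\theta(y-s)^2\big\}\dd s\Big).
\end{equation}
Lemma~\ref{lem:Lambda} shows that this limit exists and lies in $(0,\infty)$.

\begin{theorem}\label{thm:second}
Let $t>0$. Suppose that $A\in C^2([0,1])$ with $A''<0$ on $[0,1]$, and that $\q\in Q$ extends to a $C^1$ function with $\q'>0$ on $[0,1]$. Suppose also that $tA'(0)+\q(1)>\ln2$. Let $x_*=\max\{x\in[0,1]:tA'(x)+\q(1)\ge\ln2\}$, and define $\gamma\colon[0,x_*]\to(0,1]$ by
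\begin{equation}\label{eq:gamma}
tA'(x)+\q(\gamma(x))=\frac{\ln2}{\gamma(x)^2}.
\end{equation}
Then
\begin{equation}\label{eq:second}
\lim_{N\to\infty}N^{2/3}\big(F_N(t,\q)-f(t,\q)\big)
=(2\ln2)^{1/3}\int_0^{x_*}\frac{\gamma'(x)^{2/3}}{\gamma(x)^{5/3}}\,
\Lambda\Big(\frac{\gamma(x)^3\,\q'(\gamma(x))}{4\ln2}\Big)\dd x.
\end{equation}
The limit is finite and strictly positive, so the exponent $2/3$ in Theorem~\ref{thm:rate} cannot be improved.
\end{theorem}

\begin{remark}
The condition $tA'(0)+\q(1)>\ln2$ excludes exactly the high-temperature phase, in which $f(t,\q)=-\ln2$.
\end{remark}

\subsection{Previous Works}

The free energy of the GREM was computed in \cite{CCP}, and that of the CREM in \cite{BK}. The closest work to ours is \cite{AHK}; see also Alban's thesis \cite{Alban}. We know of no earlier formula for the enriched model outside the weak correlation regime.

The enriched model lives on a product of two trees, so it is related to the nonhierarchical GREM. For that model, with finitely many blocks and the counting measure, Bolthausen and Kistler \cite{BoK} proved that the free energy is the minimum of GREM free energies over all chains of blocks; see also \cite{GT,KS}. The form of \eqref{eq:main} is the one suggested by their principle, with the graph of $\pp_{t,\q}$ as the optimal chain. Our proof does not use their theorem. It rests on finite-size bounds that are uniform in the number of levels.

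The Hamilton--Jacobi method is due to Mourrat \cite{M1,M2} and is presented in \cite{DM}. It has recently been carried through for non-convex multi-species and vector spin glasses \cite{CIM,CHI}. In those models the covariance is a function of Euclidean overlaps of the spins. The obstacles to treating the CREM as such a model are explained in \cite[Section~1.2]{AHK}.

Corrections of order $N^{1/3}$ are known for the maximum of branching processes with decreasing variance. Fang and Zeitouni \cite{FZ} found the order, and the coefficient was identified in \cite{MZ,Mallein,NRR}. If in \eqref{eq:second} one formally sets $\q=0$ and replaces $\Lambda$ by $2^{-1/3}|\alpha_1|$, where $\alpha_1$ is the largest zero of the Airy function, one recovers up to sign the integrand of \cite[(1.11)]{Mallein}. Theorem~\ref{thm:second} shows that the cascade acts at this same order, through a parabolic drift. Our use of a tube of width $N^{1/3}$ and of blocks of length of order $N^{2/3}$ comes from these papers.

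Two other tools are borrowed. Planting a branch is the spinal change of measure of \cite{Lyons}. The entropic form of the cascade recursion is an iteration of the Gibbs variational principle, in the spirit of the control representation in \cite{AC}.

\subsection{Outline of the Paper}

In Section~\ref{sec:properties} we bound the free energy from both sides in terms of the Gaussian variables along one branch of the binary tree. Section~\ref{sec:first} applies these bounds to prove Theorems~\ref{thm:main} and~\ref{thm:rate}. There, the fluctuations along the branch reduce to a homogeneous random walk, which we confine to a tube. In Section~\ref{sec:second} we prove Theorem~\ref{thm:second} by replacing the tube with an asymptotically optimal change of measure.

None of these proofs uses a differential equation. In Section~\ref{sec:HJ} we return to the equation of \cite{AHK} and deduce the following result. Note that the formulas for $f$ and $\Psi$ make sense for all $\q\in L^2=L^2([0,1))$.

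\begin{theorem}\label{thm:HJ}
Let $A$ be any covariance function.
\begin{enumerate}
\item[(i)] The function $f$ is Fr\'echet differentiable at every $(t,\q)\in(0,\infty)\times Q_2$, with $\nabla_\q f(t,\q)=\pp_{t,\q}\in Q$. It satisfies $f(0,\cdot)=\Psi$ and, at each such point,
\[
\partial_tf(t,\q)-\int_0^1A\big(\nabla_\q f(t,\q)(u)\big)\dd u=0.
\]
\item[(ii)] For $t\ge0$ and $\q\in Q_2$,
\begin{equation}\label{eq:Hopf}
f(t,\q)=\sup_{\pp\in Q,\ \pp\le1}\ \inf_{\yy\in L^2}\Big\{\Psi(\yy)+\int_0^1\pp\,(\q-\yy)\dd u+t\int_0^1A(\pp)\dd u\Big\}.
\end{equation}
\item[(iii)] Suppose that $A(x_0)>x_0$ for some $x_0$. For $\q=0$ and every $t\ge\ln2$, restricting the infimum in \eqref{eq:Hopf} to $\yy\in Q_2$ gives a strictly larger value.
\end{enumerate}
\end{theorem}

The restricted formula in (iii) is the one tested in \cite[Section~6.2]{AHK}. It therefore fails for every $A$ outside the weak correlation regime, although the equation itself continues to hold.

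\section{Properties of the Free Energy}\label{sec:properties}

It is convenient to give each generation its own path. A \emph{profile} is a sequence $a=(a_1,\dots,a_N)$ of step paths with common parameters $\zeta_k$. Set $\Delta_{i,0}=a_i(0)$ and $\Delta_{i,k}=a_i(\zeta_k)-a_i(\zeta_{k-1})$ for $k\ge1$. Define
\[
\Pi=\{1,\dots,N\}\times\{0,\dots,M\},\qquad \Pi_{j,u}=\{(i,k)\in\Pi:i\le j,\ \zeta_k\le u\},
\]
and, for $g\in\R^\Pi$,
\[
H(g)=\sum_{(i,k)\in\Pi}\big(\sqrt{2\Delta_{i,k}}\,g_{i,k}-\Delta_{i,k}\big).
\]
With independent standard Gaussian variables $z_{\sigma|_i,\alpha|_k}$, let
\[
\Phi(a)=-\E\ln\sum_\alpha v_\alpha\,2^{-N}\sum_\sigma\exp H\big((z_{\sigma|_i,\alpha|_k})_{(i,k)\in\Pi}\big).
\]
Comparing covariances shows that, for a step path $\q$,
\begin{equation}\label{eq:profile}
NF_N(t,\q)=\Phi(a)-Nc,\qquad\text{where}\quad a_i=tN\Big(A\big(\tfrac iN\big)-A\big(\tfrac{i-1}N\big)\Big)+\q.
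\end{equation}

\subsection{Comparison of Profiles}

The next lemma combines the arguments behind \cite[Proposition~1.2 and Lemma~5.3]{AHK}.

\begin{lemma}\label{lem:compare}
For two profiles $a,a'$ with the same length and the same parameters $\zeta_k$,
\[
\Phi(a)-\Phi(a')\le\int_0^1\max_{0\le j\le N}\sum_{i\le j}\big(a_i(u)-a_i'(u)\big)\dd u.
\]
In particular, $F_N^{A_1}(t,\q)\le F_N^{A_2}(t,\q)+t\sup(A_1-A_2)$ for all $\q\in Q_1$.
\end{lemma}

\begin{proof}
Let $a^s=sa+(1-s)a'$, and let $\langle\cdot\rangle_s$ be the Gibbs average over two replicas for this profile. Gaussian interpolation gives, for $s\in(0,1)$,
\[
\frac{\mathrm d}{\mathrm ds}\Phi(a^s)=\E\Big\langle\sum_{i\le\sigma\wedge\tilde\sigma}(a_i-a_i')(\zeta_{\alpha\wedge\tilde\alpha})\Big\rangle_s.
\]
The invariance property of the cascade states that $\E\langle\one_{\{\alpha\wedge\tilde\alpha=k\}}\rangle_s=\zeta_{k+1}-\zeta_k$; see \cite[Chapter~5]{DM} or \cite{Panchenko}. Bound the sum by its maximum over $\sigma\wedge\tilde\sigma$ and integrate in $s$. The last claim follows from \eqref{eq:profile} and \eqref{eq:lip}.
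\end{proof}

\subsection{Recursive Formula and Relative Entropy}

Under $\P$, let the variables $z_{\sigma|_i,k}$ be independent standard Gaussians. Write $z(\sigma)=(z_{\sigma|_i,k})_{(i,k)\in\Pi}$, and let $\FF_k$ be generated by the variables whose second index is at most $k$. Set
\[
Z=2^{-N}\sum_\sigma e^{H(z(\sigma))},\qquad X_M=\ln Z,\qquad X_{k-1}=\frac1{\zeta_k}\ln\E\big[e^{\zeta_kX_k}\,\big|\,\FF_{k-1}\big].
\]
The recursive formula for cascades \cite[Theorem~5.25]{DM}, applied as in \cite[Lemma~2.4]{AHK}, states that $\Phi(a)=-\E X_0$.

For a probability measure $\Q$, let $I_k$ be its relative entropy with respect to $\P$ on $\FF_k$. Put $I(u)=I_k$ for $u\in[\zeta_k,\zeta_{k+1})$, and $I(1)=I_M$. We will use the entropy inequality
\begin{equation}\label{eq:DV}
\E_\Q X\le I_k+\ln\E e^X\qquad\text{for $\FF_k$-measurable }X.
\end{equation}

\begin{lemma}\label{lem:entropy}
For every $\Q$ with $I(1)<\infty$ and every $\delta\in(0,1)$,
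\begin{equation}\label{eq:entropy1}
-\Phi(a)\ge\E_\Q\ln Z-I(1)-\int_\delta^1I(u)\du-2\Big(I(\delta)\sum_ia_i(\delta)\Big)^{1/2}.
\end{equation}
Moreover, there is a $\Q$ with $I(1)<\infty$ for which
\begin{equation}\label{eq:entropy2}
-\Phi(a)=\E_\Q\ln Z-I(1)-\int_0^1I(u)\du.
\end{equation}
\end{lemma}

\begin{proof}
Each $X_k$ is a Lipschitz function of the Gaussian variables, so the expectations below are finite. The conditional entropy inequality and the chain rule give
\begin{equation}\label{eq:onestep}
\E_\Q X_{k-1}\ge\E_\Q X_k-\frac{I_k-I_{k-1}}{\zeta_k}.
\end{equation}
Summation by parts gives, for $0\le r\le M$,
\begin{equation}\label{eq:abel}
\sum_{k>r}\frac{I_k-I_{k-1}}{\zeta_k}=I(1)+\int_{\zeta_{r+1}}^1I(u)\du-\frac{I_r}{\zeta_{r+1}}.
\end{equation}
If $\Q$ has density $\prod_{k=1}^Me^{\zeta_k(X_k-X_{k-1})}$, then \eqref{eq:onestep} is an equality and $\Q=\P$ on $\FF_0$. Taking $r=0$ proves \eqref{eq:entropy2}.

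For \eqref{eq:entropy1}, choose $r$ with $\delta\in[\zeta_r,\zeta_{r+1})$. By \eqref{eq:onestep} and \eqref{eq:abel},
\[
\E_\Q X_r\ge\E_\Q\ln Z-I(1)-\int_\delta^1I(u)\du.
\]
As a function of the variables generating $\FF_r$, $\ln Z$ has Lipschitz constant at most $(2\sum_ia_i(\delta))^{1/2}$. The recursion passes this bound on to $X_r$. Gaussian concentration and \eqref{eq:DV} therefore give
\[
\E_\Q X_r-\E X_r\le\frac{I_r}s+s\sum_ia_i(\delta)\qquad\text{for all }s>0.
\]
Optimize over $s$, and note that $\E X_0\ge\E X_r$ by Jensen's inequality.
\end{proof}

\subsection{Reduction to One Branch}

In this subsection, expectations $\E$ of functions on $\R^\Pi$, and densities on $\R^\Pi$, refer to the standard Gaussian measure. For a probability density $\rho$, we write $\Ent(\rho)=\E[\rho\ln\rho]$ and $\E_\rho[\,\cdot\,]=\E[\rho\,\cdot\,]$. Fix $\delta\in(0,1)$.

\begin{proposition}\label{prop:test}
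For $u\in[\delta,1)$, let $\JJ_u\subseteq\{0,\dots,N\}$ be nonempty. For $j\in\JJ_u$, let $\phi_{j,u}$ be a Lipschitz function on $\R^\Pi$ that depends only on the coordinates in $\Pi_{j,u}$. Assume that these data are piecewise constant in $u$. If $\phi$ is Lipschitz and
\[
H\le\phi+\int_\delta^1\max_{j\in\JJ_u}\phi_{j,u}\du\qquad\text{on }\R^\Pi,
\]
then
\[
-\Phi(a)\le\ln\E e^\phi+\int_\delta^1\ln\Big(\sum_{j\in\JJ_u}2^j\,\E e^{\phi_{j,u}}\Big)\du.
\]
\end{proposition}

\begin{proof}
The variable $\phi_{j,u}(z(\sigma))$ depends on $\sigma$ only through $\sigma|_j$. Let $Z_u$ be the sum of its exponential over $j\in\JJ_u$ and over the $2^j$ prefixes. Then $Z_u$ is $\FF_k$-measurable for $u\in[\zeta_k,\zeta_{k+1})$. With $Z_1=2^{-N}\sum_\sigma e^{\phi(z(\sigma))}$, the hypothesis gives
\[
\ln Z\le\ln Z_1+\int_\delta^1\ln Z_u\du.
\]
Insert this into \eqref{eq:entropy2}, and use $\E_\Q\ln Z_u\le I(u)+\ln\E Z_u$ for $u\in[\delta,1]$.
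\end{proof}

For $n\ge0$, let $(0^n,a)$ be the profile obtained by placing $n$ zero paths in front of $a$. These extra generations will be used to make the last term of \eqref{eq:entropy1} small.

\begin{proposition}\label{prop:plant}
Let $\rho$ be a probability density on $\R^\Pi$ with finite entropy. Let $\rho_{j,u}$ be the density of its marginal on $\Pi_{j,u}$, and set
\[
\KK_n(u)=\E_\rho\ln\Big(1+2^{-n}\sum_{j=1}^N2^{-j}\rho_{j,u}\Big).
\]
Then
\[
\Phi(0^n,a)\le-\E_\rho H+\Ent(\rho)+\int_\delta^1\KK_0(u)\du+2\Big(\KK_n(\delta)\sum_ia_i(\delta)\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Work on the tree of depth $N+n$, and let $z(\sigma)\in\R^\Pi$ collect the variables of the last $N$ generations. Choose a leaf $\sigma^*$ uniformly. Give $z(\sigma^*)$ the density $\rho$, and let all other variables be independent standard Gaussians. The resulting law $\Q$ of the variables has density $\mathcal L=2^{-N-n}\sum_\sigma\rho(z(\sigma))$, and $I(1)\le\Ent(\rho)$ by convexity.

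Given the variables, $\sigma^*$ equals $\sigma$ with probability $2^{-N-n}\rho(z(\sigma))/\mathcal L$. By Jensen's inequality, the conditional mean of $H(z(\sigma^*))-\ln\rho(z(\sigma^*))+\ln\mathcal L$ is at most $\ln Z$. Hence
\[
\E_\Q\ln Z-I(1)\ge\E_\rho H-\Ent(\rho).
\]

Next, $I(u)=\E_\Q\ln\big(2^{-N-n}\sum_\sigma\rho_{N,u}(z(\sigma))\big)$. Condition on $\sigma^*$ and $z(\sigma^*)$. If $\sigma\wedge\sigma^*\le n$, the conditional mean of $\rho_{N,u}(z(\sigma))$ is $1$. If $\sigma\wedge\sigma^*=n+j$ with $j\ge1$, it is $\rho_{j,u}(z(\sigma^*))$, and the proportion of such leaves is at most $2^{-n-j}$. Jensen's inequality gives $I(u)\le\KK_n(u)\le\KK_0(u)$. The claim follows from \eqref{eq:entropy1}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:rate}}\label{sec:first}

Both $F_N$ and $f$ are $1$-Lipschitz in $\q$ for $\|\cdot\|_1$, and every $\q\in Q_1$ is an $L^1$ limit of step paths lying below it. We may therefore assume that $\q$ is a step path. Let $a$ be the profile in \eqref{eq:profile}.

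Write $\psi(t,y)=\max_{x\in[0,1]}\{tA(x)+xy\}$, so that $0\le\psi(t,y)\le t+y_+$. If $x$ and $x'$ are maximizers for $y<y'$, adding the two optimality inequalities gives $x\le x'$. Since $\q(u)-c/u^2$ is strictly increasing in $u$, the path $\pp_{t,\q}$ is increasing.

Both bounds use the same shift of the Gaussian variables. Given numbers $0<\delta\le\gamma_1\le\dots\le\gamma_N\le1$, define for $u\in[0,1)$
\[
J(u)=\#\{i:\gamma_i\le u\},\qquad\mu_{i,k}=(\gamma_i\vee\zeta_k)\sqrt{2\Delta_{i,k}},\qquad
\ell_{j,u}(g)=\sum_{(i,k)\in\Pi_{j,u}}\big(\mu_{i,k}g_{i,k}-\tfrac12\mu_{i,k}^2\big).
\]
Let $\ell$ be the corresponding sum over all of $\Pi$, and set
\[
\Gamma=\int_0^1\sum_{i\le J(u)}\Big(a_i(u)-\frac c{u^2}\Big)\dd u.
\]

\begin{lemma}\label{lem:identity}
On $\R^\Pi$, we have $\displaystyle H+\Gamma=\ell+\int_\delta^1\big(\ell_{J(u),u}-cJ(u)\big)\du$.
\end{lemma}

\begin{proof}
We have $(i,k)\in\Pi_{J(u),u}$ if and only if $u\ge\gamma_i\vee\zeta_k$. Since $1+\int_w^1u^{-2}\dd u=1/w$,
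\[
\ell+\int_\delta^1\ell_{J(u),u}\du=\sum_{i,k}\frac{\mu_{i,k}g_{i,k}-\frac12\mu_{i,k}^2}{\gamma_i\vee\zeta_k}
=H+\sum_{i,k}\big(1-(\gamma_i\vee\zeta_k)\big)\Delta_{i,k}.
\]
The last sum equals $\sum_i\int_{\gamma_i}^1a_i(u)\dd u$, which proves the identity.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:rate}, we always take $\delta=\frac12\min\{1,\sqrt{c/\bar a}\}$. Since $\q(1/2)\le2\|\q\|_1$, this gives
\begin{equation}\label{eq:delta}
tL+\q(\delta)\le2\bar a\le\frac c{2\delta^2}.
\end{equation}

\subsection{Lower Bound}

Apply Proposition~\ref{prop:test} with $\JJ_u=\{J(u)\}$, $\phi_{j,u}=\ell_{j,u}-cj$ and $\phi=\ell-\Gamma$. By Lemma~\ref{lem:identity} and $\E e^{\ell_{j,u}}=\E e^\ell=1$, we get $\Phi(a)\ge\Gamma$.

For any $\delta\in(0,1)$, we can choose the $\gamma_i$ so that $J(u)=\lceil N\pp_{t,\q}(u)\rceil\one_{\{u\ge\delta\}}$ for all but finitely many $u$. Since $\sum_{i\le j}a_i=tNA(j/N)+j\q$ is increasing in $j$, it follows that
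\begin{equation}\label{eq:lower}
F_N(t,\q)\ge-c+\int_\delta^1\psi\Big(t,\q(u)-\frac c{u^2}\Big)\dd u-\frac c{N\delta}.
\end{equation}
Letting $N\to\infty$ and then $\delta\to0$ gives $\liminf F_N\ge f$ for every $A$. In the setting of Theorem~\ref{thm:rate}, the integrand vanishes on $(0,\delta]$ by \eqref{eq:delta}. Thus \eqref{eq:lower} is also the lower bound of that theorem.

\subsection{Upper Bound}\label{sec:upper}

Assume first that $A$ is concave and satisfies the hypotheses of Theorem~\ref{thm:rate}. Then $tL+\q\ge a_1\ge\dots\ge a_N$. From now on we take
\begin{equation}\label{eq:gammai}
\gamma_i=\inf\big(\{u\in(0,1):u^2a_i(u)\ge c\}\cup\{1\}\big).
\end{equation}
Thus $i\le J(u)$ if and only if $u^2a_i(u)\ge c$. In particular $J(\delta)=0$ by \eqref{eq:delta}, and
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_i\int_0^1\Big(a_i(u)-\frac c{u^2}\Big)_+\dd u\le N\big(f(t,\q)+c\big).
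\end{equation}
The inequality follows by taking $x=J(u)/N$ in \eqref{eq:main}. Define
\[
D_j(u)=(\ell_{j,u}-cj)-\big(\ell_{J(u),u}-cJ(u)\big),\qquad
\tau_i(u)=\sum_{k:\,\zeta_k\le u}(\gamma_i\vee\zeta_k)^2\Delta_{i,k}.
\]
If $i\le J(u)$, then $\tau_i(u)\ge\gamma_i^2a_i(\gamma_i)\ge c$. If $i>J(u)$, then $\tau_i(u)=\gamma_i^2a_i(u)\le c$, because $w^2a_i(u)<c$ for all $w\in[u,\gamma_i)$.

We now evaluate these functions at $g=\mu+\xi$, where $\xi$ is a standard Gaussian vector built from independent Brownian motions $W_1,\dots,W_N$. Since $\tau_i$ has increments $\mu_{i,k}^2/2$, we can define $\xi$ by
\[
\sum_{k:\,\zeta_k\le u}\mu_{i,k}\xi_{i,k}=\sqrt2\,W_i(\tau_i(u))\qquad\text{for all $i$ and $u$},
\]
sampling $\xi_{i,k}$ independently when $\mu_{i,k}=0$. Put $\omega_i=\sqrt2\,W_i(c)$ and $S_j=\sum_{i\le j}\omega_i$. Then $(\xi,\omega)$ is a centered Gaussian vector, and different generations $i$ are independent. Moreover,
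\[
\ell_{j,u}-cj=\sum_{i\le j}\big(\sqrt2\,W_i(\tau_i(u))+\tau_i(u)-c\big).
\]
The signs of $\tau_i(u)-c$ found above yield the decomposition
\begin{equation}\label{eq:decomp}
D_j(u)=S_j-S_{J(u)}+R_j(u)-G_j(u),\qquad
G_j(u)\coloneqq\sum_{i=\min(j,J(u))+1}^{\max(j,J(u))}|\tau_i(u)-c|.
\end{equation}
Here $R_j(u)$ is, up to sign, the sum of $\sqrt2\,(W_i(\tau_i(u))-W_i(c))$ over the same range of $i$. It is a centered Gaussian variable of variance $2G_j(u)$.

\begin{proposition}\label{prop:master}
Let $\eta\ge0$ be a bounded function of $\omega$ with $\E\eta=1$. Set
\[
\eta_{j,u}=\E\big[\eta\,\big|\,(\xi_{i,k})_{(i,k)\in\Pi_{j,u}}\big],\qquad\Sigma(u)=\sum_{j=0}^Ne^{D_j(u)}\eta_{j,u}.
\]
Then, for every integer $n\ge0$,
\begin{equation}\label{eq:master}
\Phi(a)-\Gamma\le\Ent(\eta)+\int_\delta^1\E_\eta\ln\Sigma(u)\du+n\bar a+\Big(8N\bar a\,\E_\eta\ln\big(1+2^{-n}\Sigma(\delta)\big)\Big)^{1/2}.
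\end{equation}
\end{proposition}

\begin{proof}
Appending $n$ zero paths at the end of $a$ does not change $\Phi$. The partial sums of $(a,0^n)$ exceed those of $(0^n,a)$ by at most $na_1$. So Lemma~\ref{lem:compare} gives $\Phi(a)\le\Phi(0^n,a)+n\bar a$.

Let $\rho$ be the density of the law of $\mu+\xi$ under $\E_\eta$. At the point $\mu+\xi$ we have $\rho_{j,u}=e^{\ell_{j,u}}\eta_{j,u}$. By the conditional Jensen inequality, $\Ent(\rho)\le\E_\eta\ell+\Ent(\eta)$. Since $\rho_{0,u}=1$ and $J(\delta)=0$,
\[
\KK_0(u)=\E_\eta\big[\ell_{J(u),u}-cJ(u)\big]+\E_\eta\ln\Sigma(u),\qquad
\KK_n(\delta)\le\E_\eta\ln\big(1+2^{-n}\Sigma(\delta)\big).
\]
Now apply Proposition~\ref{prop:plant} and Lemma~\ref{lem:identity}, using $\sum_ia_i(\delta)\le2N\bar a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Only the upper bound remains. We have $F_N^A\le F_N^{\hat A}$ by Lemma~\ref{lem:compare}, while $f^A=f^{\hat A}$ and $\hat A(x)\le Lx$. So we may assume that $A$ is concave.

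Suppose that $E$ is an event determined by $\omega$ and that, for some $r\ge0$,
\begin{equation}\label{eq:event}
\P(E)\ge e^{-r}\qquad\text{and}\qquad S_j-S_{J(u)}\le r\ \text{ on $E$, for all $j$ and $u$}.
\end{equation}
Take $\eta=\one_E/\P(E)$. Then $\eta$ and $\eta_{j,u}$ are at most $e^r$, and $\Ent(\eta)\le r$. Since $\E e^{R_j(u)-G_j(u)}=1$, \eqref{eq:decomp} gives $\E_\eta\Sigma(u)\le(N+1)e^{3r}$. Let $n$ be the least integer with $2^n\ge N(N+1)e^{3r}$. By \eqref{eq:Gamma}, \eqref{eq:master} and Jensen's inequality,
\begin{equation}\label{eq:r}
N(F_N-f)\le\Phi(a)-\Gamma\le C(r+\ln N),
\end{equation}
where $C$ depends only on $\bar a$.

Put $\beta_N=\sqrt{2c}\,N^{1/3}$. The walk $(S_j)$ has the law of $(\beta_NB_{j/N^{2/3}})$. Optional stopping of the martingale $e^{\pi^2s/8}\cos(\pi B_s/2)$ shows that $\P(\max_{[0,T]}|B|\le1)\ge e^{-\pi^2T/8}$. Hence $E=\{\max_j|S_j|\le\beta_N\}$ satisfies \eqref{eq:event} with $r=3N^{1/3}$. This proves the general bound.

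If $L=1$, the concave function $A$ is the identity. All the $a_i$ coincide, so $J(u)\in\{0,N\}$. Take
\[
E=\big\{|S_N|\le1\text{ and }S_j\le\tfrac jNS_N\text{ for all }j\big\}.
\]
The bridge $(S_j-\frac jNS_N)_{0\le j<N}$ is independent of $S_N$, and its maximizer is almost surely unique. By invariance under cyclic shifts of the increments, the maximizer is uniformly distributed. Thus $\P(E)=\P(|S_N|\le1)/N\ge N^{-3/2}/C$. On $E$ we have $S_j-S_{J(u)}\le2$, so \eqref{eq:r} holds with $r=C\ln N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $L\ge1$, the covariance function $A_L(x)=\min\{\hat A(x),Lx\}$ satisfies $A-A_L\le\hat A(1/L)$. By Lemma~\ref{lem:compare} and Theorem~\ref{thm:rate},
\[
\limsup_{N\to\infty}F_N^A\le f^{A_L}+t\hat A(1/L)\le f^A+t\hat A(1/L).
\]
For every $\varepsilon\in(0,1)$ we have $\hat A(x)\le A(\varepsilon)+x/\varepsilon$, so $\hat A(1/L)\to0$ as $L\to\infty$. Together with \eqref{eq:lower}, this proves the theorem.
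\end{proof}

\section{Proof of Theorem~\ref{thm:second}}\label{sec:second}

Let $B$ be a two-sided Brownian motion. For $\lambda,\theta,T>0$, set
\[
U_T(\lambda,\theta)=\lambda\int_0^T\max_{y\in[0,T]}\big\{B_y-B_s-\theta(y-s)^2\big\}\dd s,\qquad
\Lambda_T(\lambda,\theta)=-\frac1T\ln\E e^{-U_T(\lambda,\theta)}.
\]
Since $U_T\ge0$, bounded convergence shows that $\Lambda_T$ is continuous in $(\lambda,\theta)$.

\begin{lemma}\label{lem:Lambda}
The limit $\Lambda(\lambda,\theta)=\lim_{T\to\infty}\Lambda_T(\lambda,\theta)$ exists and equals $\sup_T\Lambda_T(\lambda,\theta)$. It satisfies
\[
0<\Lambda(\lambda,\theta)\le\lambda\,\E\max_{y\in\R}\{B_y-\theta y^2\}<\infty,\qquad
\Lambda(\lambda,\theta)=\lambda^{2/3}\Lambda(\theta/\lambda).
\]
Moreover, $\Lambda(\lambda,r\theta)\le r^{-1/3}\Lambda(\lambda,\theta)$ for $r\in(0,1]$.
\end{lemma}

\begin{proof}
Split $[0,T+T']$ at $T$, and restrict the maximum to the part that contains $s$. By independence of increments, $T\mapsto T\Lambda_T$ is superadditive. It is also positive, so Fekete's lemma gives the limit and its positivity. The upper bound is Jensen's inequality.

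By Brownian scaling, $U_T(\lambda,\theta)$ has the law of $U_{\lambda^{2/3}T}(1,\theta/\lambda)$. This gives the scaling identity, and hence $\Lambda(\lambda,r\theta)=r^{2/3}\Lambda(\lambda/r,\theta)$. Finally, $\Lambda(\lambda/r,\theta)\le\Lambda(\lambda,\theta)/r$ by Jensen's inequality.
\end{proof}

By the implicit function theorem, $\gamma$ is $C^1$ on $[0,x_*]$ with $\gamma'>0$. Define the positive continuous functions
\[
\lambda(x)=\sqrt{2c}\,\frac{\gamma'(x)}{\gamma(x)},\qquad
\theta(x)=\frac{\gamma(x)^2\,\q'(\gamma(x))\,\gamma'(x)}{2\sqrt{2c}}.
\]
By Lemma~\ref{lem:Lambda}, the right-hand side of \eqref{eq:second} equals
\[
\Theta\coloneqq\int_0^{x_*}\frac{\Lambda(\lambda(x),\theta(x))}{\gamma(x)}\dd x\in(0,\infty).
\]

We use the notation of Section~\ref{sec:upper} for the step path $u\mapsto\q(\lfloor Nu\rfloor/N)$, with $L=A'(0)$ and $\bar a=tL+\|\q\|_1$. Then
\begin{equation}\label{eq:aapprox}
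a_i(u)=tA'(i/N)+\q(u)+O(1/N).
\end{equation}
By \eqref{eq:average} and \eqref{eq:Gamma}, $\Gamma=N(f(t,\q)+c)+O(1)$. With \eqref{eq:lip}, this gives $N(F_N-f)=\Phi(a)-\Gamma+O(1)$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
N^{-1/3}\big(\Phi(a)-\Gamma\big)\to\Theta.
\end{equation}
Below, the constants $C,\kappa>0$ depend only on $(t,A,\q)$ and may change from line to line. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with the auxiliary parameters $T,K,\varepsilon$ fixed. They are uniform in $i$, $j$, $u$ and the block index $b$.

\subsection{Decomposition into Blocks}

Fix $T\ge1$, and let $h=\lfloor TN^{2/3}\rfloor$ and $\bar b=\lfloor Nx_*/h\rfloor-1$. Note that $\bar b\sim x_*N^{1/3}/T$. For $1\le b\le\bar b$, \emph{block $b$} consists of the generations $(b-1)h<i\le bh$. Sums and products over $b$ run over these blocks. Set
\[
x_b=\frac{bh}N,\qquad u_b=\gamma_{bh+1},\qquad\II_b=[u_{b-1},u_b)=\{u:(b-1)h<J(u)\le bh\}.
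\]
Let $d(u)$ be the distance from $u$ to $[\gamma(0),\gamma(x_*)]$. Recall that $\beta_N=\sqrt{2c}\,N^{1/3}$.

\begin{lemma}\label{lem:blocks}
For all $j$ and $u$,
\begin{equation}\label{eq:gap}
G_j(u)\ge\kappa\,d(u)\,|j-J(u)|+\kappa\,\frac{(j-J(u))^2}N-C.
\end{equation}
Also $u_b=\gamma(x_b)+O(1/N)$. Parametrize $\II_b$ by $u=u_{b-1}+(u_b-u_{b-1})s/T$, with $s\in[0,T)$. Then
\begin{equation}\label{eq:time}
J(u)=(b-1)h+(s+o(1))N^{2/3},\qquad u_b\,\beta_N\du=(\lambda(x_b)+o(1))\dd s,
\end{equation}
and, for $(b-1)h\le j\le bh$,
\begin{equation}\label{eq:parabola}
G_j(u)=\beta_N\Big(\theta(x_b)\frac{(j-J(u))^2}{N^{4/3}}+o(1)\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $x_*<1$, then $\gamma(x_*)=1$, and we set $\gamma=1$ on $(x_*,1]$. The path $\pp=\pp_{t,\q}$, extended by continuity to $u=1$, is Lipschitz and satisfies $\pp(\gamma(x))=\min(x,x_*)$. Both partial derivatives of $tA'(x)+\q(u)-c/u^2$ are bounded away from zero. So \eqref{eq:gammai} and \eqref{eq:aapprox} give
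\[
\gamma_i=\gamma(i/N)+O(1/N),\qquad J(u)=N\pp(u)+O(1).
\]
These estimates and the uniform continuity of $\gamma'$ on $[0,x_*]$ yield the claim on $u_b$ and \eqref{eq:time}.

Write $x=i/N$. Replacing the sum that defines $\tau_i$ by an integral and using \eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:tau}
\tau_i(u)-c=\int_{\gamma(x)}^u(\gamma(x)\vee w)^2\q'(w)\dd w-t\big(A'(x_*)-A'(x)\big)_++O(1/N).
\end{equation}
The second term is nonzero only when $x>x_*$, and then the integral is nonpositive as well. Hence
\[
|\tau_i(u)-c|\ge\kappa\big(|u-\gamma(x)|+(x-x_*)_+\big)-C/N.
\]
We have $d(u)\le|u-\gamma(x)|$ and $|x-\pp(u)|\le C|u-\gamma(x)|+(x-x_*)_+$. Therefore
\[
|\tau_i(u)-c|\ge\kappa\,d(u)+\kappa\,|i-J(u)|/N-C/N,
\]
and summing over $i$ gives \eqref{eq:gap}.

If $i$ is in block $b$ and $u\in\II_b$, then $u-\gamma(x)=\gamma'(x_b)(J(u)-i)/N+o(N^{-1/3})$. So \eqref{eq:tau} becomes
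\[
\tau_i(u)-c=2\sqrt{2c}\,\theta(x_b)\frac{J(u)-i}N+o(N^{-1/3}).
\]
Summing absolute values gives \eqref{eq:parabola}.
\end{proof}

\subsection{Lower Bound}

Define Lipschitz functions of $g\in\R^\Pi$ by
\[
U^b=\int_{\II_b}\max_{(b-1)h\le j\le bh}D_j(u)\du\ge0,\qquad\chi_b=r_b-u_bU^b,
\]
where $r_b=-\ln\E\exp(-u_bU^b(\mu+\xi))$. They depend only on the coordinates $(i,k)$ with $i$ in block $b$ and $\zeta_k<u_b$. At $g=\mu+\xi$, the variables $e^{\chi_b}$ are independent and have mean one.

We apply Proposition~\ref{prop:test}. Take $\JJ_u=\{(b-1)h,\dots,bh\}$ for $u\in\II_b$, and $\JJ_u=\{J(u)\}$ for all other $u$. Set
\[
\phi_{j,u}=\ell_{j,u}-cj+\sum_{b:\,u_b\le u}\chi_b,\qquad
\phi=\ell+\sum_b\chi_b-\Gamma-\sum_b\frac{r_b}{u_b}.
\]
If $u\ge u_b$, every $j\in\JJ_u$ is at least $bh$. So $\phi_{j,u}$ depends only on the coordinates in $\Pi_{j,u}$. By Lemma~\ref{lem:identity},
\[
\phi+\int_\delta^1\max_{j\in\JJ_u}\phi_{j,u}\du=H+\sum_b\Big(U^b+\frac{\chi_b-r_b}{u_b}\Big)=H.
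\]
The factor $e^{\ell_{j,u}}$ shifts the standard Gaussian measure on $\Pi_{j,u}$ by $\mu$. Hence $2^j\,\E e^{\phi_{j,u}}=1$ for $j\in\JJ_u$, and likewise $\ln\E e^\phi=-\Gamma-\sum_br_b/u_b$. We conclude that
\begin{equation}\label{eq:lowerblocks}
\Phi(a)-\Gamma\ge\sum_b\frac{r_b}{u_b}-\frac{\ln(N+1)}\delta.
\end{equation}

It remains to evaluate $r_b$. By \eqref{eq:parabola}, the variables $R_j(u)$ that occur in $U^b$ have variance $O(N^{1/3})$. For each $u$, the expected maximum of their absolute values is thus $O(N^{1/6}\sqrt{\ln N})=o(\beta_N)$. The walk in block $b$, started from zero, has the law of $(\beta_NB_{j/N^{2/3}})_{0\le j\le h}$. Consider any sequence of blocks with $x_b\to x$. By \eqref{eq:decomp}, \eqref{eq:time}, \eqref{eq:parabola} and the continuity of $B$, the variables $u_bU^b(\mu+\xi)$ converge in law to $U_T(\lambda(x),\theta(x))$. They are nonnegative, so $r_b\to T\Lambda_T(\lambda(x),\theta(x))$.

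By compactness of $[0,x_*]$, it follows that $r_b=T\Lambda_T(\lambda(x_b),\theta(x_b))+o(1)$ uniformly in $b$. The sum in \eqref{eq:lowerblocks} is then a Riemann sum, and
\[
\liminf_{N\to\infty}N^{-1/3}\big(\Phi(a)-\Gamma\big)\ge\int_0^{x_*}\frac{\Lambda_T(\lambda(x),\theta(x))}{\gamma(x)}\dd x.
\]
As $T\to\infty$, the right-hand side tends to $\Theta$ by Lemma~\ref{lem:Lambda} and dominated convergence.

\subsection{Upper Bound}

We use Proposition~\ref{prop:master} with an independent change of measure in each block. The maximum over $j$ now ranges over all generations, so we must control the tilted walk far from $J(u)$. For this we use the following inequality.

\begin{theorem}[Harg\'e \cite{Harge}]\label{thm:harge}
Let $X$ be a centered Gaussian vector of finite dimension, and let $\eta$ be a log-concave function with $\E\eta(X)=1$ and $\E[\eta(X)X]=0$. Then $\E[\eta(X)\varphi(X)]\le\E\varphi(X)$ for every convex $\varphi$ for which both sides are defined.
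\end{theorem}

To ensure that the tilted mean is zero, we make each block periodic. Fix $\varepsilon\in(0,1/4)$, $K\ge1$ and $T>4K$, and take $N$ large.

\medskip\noindent\textit{Step 1: The change of measure.}
Extend the $h$ increments $\omega_i$ of block $b$ periodically. Let $(S^b_i)_{i\in\mathbb Z}$ be the resulting walk, so that $S_i^b=S_{(b-1)h+i}-S_{(b-1)h}$ for $0\le i\le h$. Define
\[
m_i^b=\max_{|l|\le KN^{2/3}}\Big\{\frac{S^b_{i+l}-S^b_i}{\beta_N}-(1-2\varepsilon)\theta(x_b)\frac{l^2}{N^{4/3}}\Big\},\qquad
V_b=\lambda(x_b)\frac Th\sum_{i=1}^hm_i^b,
\]
and put $\eta_b=e^{-V_b}/\E e^{-V_b}$ and $\eta=\prod_b\eta_b$. We have $m_i^b\ge0$. Each window contains fewer than $h$ increments, so these are independent and $\E m_i^b\le C$. By Jensen's inequality,
\begin{equation}\label{eq:etabound}
\eta_b\le e^{\E V_b}\le e^{CT}.
\end{equation}

The function $V_b$ is convex. It is invariant under cyclic shifts of the increments, and under reversing their order while changing their signs. By the first symmetry, all increments of the block have the same mean under $\E_\eta$. By the second, this mean is zero. Since $\E[\xi\,|\,\omega]$ is linear in $\omega$, we also have $\E_\eta\xi=0$. Theorem~\ref{thm:harge} gives
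\begin{equation}\label{eq:convex}
\E_\eta\varphi\le\E\varphi\qquad\text{for every integrable convex function $\varphi$ of }(\xi,\omega).
\end{equation}

\medskip\noindent\textit{Step 2: The last two terms of \eqref{eq:master}.}
By \eqref{eq:delta}, $d(\delta)>0$. So $D_j(\delta)$ is Gaussian with mean at most $C-\kappa j$, by \eqref{eq:gap}, and with variance $2\sum_{i\le j}\tau_i(\delta)\le2cj$. For $s=\min\{1,\kappa/(2c)\}$, \eqref{eq:convex} gives $\E_\eta e^{sD_j(\delta)}\le e^{C-s\kappa j/2}$.

Blocks that start after generation $j$ integrate to one, so $\eta_{j,\delta}\le e^{CT(1+j/h)}$ by \eqref{eq:etabound}. Use $h\to\infty$ and the inequality $\ln(1+\sum_jy_j)\le s^{-1}\sum_jy_j^s$, valid for $y_j\ge0$. For large $N$ we get
\[
\E_\eta\ln\big(1+2^{-n}\Sigma(\delta)\big)\le s^{-1}2^{-ns}(N+1)e^{CT}.
\]
If $n$ is a sufficiently large multiple of $\ln N$, the last two terms of \eqref{eq:master} are $O(\ln N)$.

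\medskip\noindent\textit{Step 3: Removing the densities from $\Sigma(u)$.}
Let $\eta^{(u)}=\prod_{b:\,u_b\le u}\eta_b$. The variable $\eta_{j,u}$ has mean one and depends only on the first $j$ generations. At most $2+|j-J(u)|/h$ blocks with $u_b>u$ meet these generations. By \eqref{eq:etabound},
\[
\E_\eta\frac{\eta_{j,u}}{\eta^{(u)}}=\E\Big[\eta_{j,u}\prod_{b:\,u_b>u}\eta_b\Big]\le\exp\Big(CT\Big(2+\frac{|j-J(u)|}h\Big)\Big).
\]
With $y=|j-J(u)|/N^{2/3}$, the exponent is at most $CT+Cy$. On the other hand, $G_j(u)\ge\kappa N^{1/3}y^2-C$ by \eqref{eq:gap}. Thus, for large $N$,
\begin{equation}\label{eq:ratio}
\E_\eta\big[e^{-\varepsilon G_j(u)}\eta_{j,u}/\eta^{(u)}\big]\le e^{CT}.
\end{equation}
Set $\MM(u)=\max_{0\le j\le N}\{S_j-S_{J(u)}-(1-2\varepsilon)G_j(u)\}$. By \eqref{eq:decomp},
\[
\ln\Sigma(u)\le\ln\eta^{(u)}+\MM(u)+\max_j\{R_j(u)-\varepsilon G_j(u)\}+\ln\sum_je^{-\varepsilon G_j(u)}\frac{\eta_{j,u}}{\eta^{(u)}}.
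\]
Under $\E_\eta$, the third term has mean at most $\varepsilon^{-1}\ln(N+1)$, by \eqref{eq:convex} and $\E e^{\varepsilon R_j(u)-\varepsilon^2G_j(u)}=1$. The fourth has mean at most $CT+\ln(N+1)$, by \eqref{eq:ratio}. Since $\E_\eta\ln\eta_b=\Ent(\eta_b)$, Proposition~\ref{prop:master} and Step~2 give
\begin{equation}\label{eq:step3}
\Phi(a)-\Gamma\le\sum_b\frac{\Ent(\eta_b)}{u_b}+\int_\delta^1\E_\eta\MM(u)\du+O(\ln N).
\end{equation}

\medskip\noindent\textit{Step 4: Localizing the maximum.}
Call $u$ \emph{inner} if, for some $b$, we have $u\in\II_b$ and
\[
[J(u)-KN^{2/3},\,J(u)+KN^{2/3}]\subseteq[(b-1)h,\,bh].
\]
By \eqref{eq:convex}, \eqref{eq:gap} and Brownian scaling, $\E_\eta\MM(u)\le\E\MM(u)\le CN^{1/3}$ for every $u$. If $d(u)>0$, the linear term in \eqref{eq:gap} also gives $\E\MM(u)\le C+C/d(u)$. By dominated convergence, the points with $d(u)>0$ contribute $o(N^{1/3})$ to the integral in \eqref{eq:step3}. By Lemma~\ref{lem:blocks}, the points with $d(u)=0$ that are not inner have measure at most $CK/T+o(1)$.

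Let $u\in\II_b$ be inner. By \eqref{eq:parabola},
\[
\MM(u)\le\beta_N\big(m^b_{J(u)-(b-1)h}+o(1)\big)+\max_{|j-J(u)|>KN^{2/3}}\big(S_j-S_{J(u)}-\tfrac12G_j(u)\big)_+.
\]
The last term is convex. By \eqref{eq:convex} and \eqref{eq:gap}, its mean under $\E_\eta$ is at most $\beta_N\,e_K+C$, where
\[
e_K=\E\max_{|y|\ge K}(B_y-\kappa y^2)_+\longrightarrow0\qquad\text{as }K\to\infty.
\]
By cyclic symmetry, $\E_\eta m_i^b=\E_\eta V_b/(\lambda(x_b)T)$ for all $i$, and this is at most $C$ by \eqref{eq:convex}. By \eqref{eq:time}, $\beta_N\int_{\II_b}u^{-2}\dd u=(\lambda(x_b)T+o(1))/u_b$. Finally, $\Ent(\eta_b)+\E_\eta V_b=-\ln\E e^{-V_b}$. Substituting these facts into \eqref{eq:step3} yields
\begin{equation}\label{eq:step4}
\Phi(a)-\Gamma\le\sum_b\frac{-\ln\E e^{-V_b}}{u_b}+N^{1/3}\Big(Ce_K+\frac{CK}T+o(1)\Big).
\end{equation}

\medskip\noindent\textit{Step 5: Removing the periodicity.}
Let $B^\circ$ be the process on $\R$ that agrees with $B$ on $[0,T]$ and has $T$-periodic increments. Along any sequence of blocks with $x_b\to x$, the variables $V_b$ converge in law to
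\[
V=\lambda(x)\int_0^T\max_{|y|\le K}\big\{B^\circ_{s+y}-B^\circ_s-(1-2\varepsilon)\theta(x)y^2\big\}\dd s.
\]
For $s\in[K,T-K]$, the window lies in $[0,T]$. The remaining values of $s$ can be identified with $[-K,K]$ by periodicity. Hence $V\le U+U'$, where
\[
U=U_T\big(\lambda(x),(1-2\varepsilon)\theta(x)\big),\qquad U'=CK\max_{|y|\le2K}|B_y^\circ|.
\]
Since $T>4K$, the law of $U'$ does not depend on $T$, and it has all exponential moments. Using $U\ge0$ and H\"older's inequality,
\[
\E e^{-U}\le\E e^{-U/(1+\varepsilon)}\le\big(\E e^{-V}\big)^{1/(1+\varepsilon)}\big(\E e^{U'/\varepsilon}\big)^{\varepsilon/(1+\varepsilon)}.
\]
By Lemma~\ref{lem:Lambda}, there is thus a constant $C_{K,\varepsilon}$, independent of $T$ and $x$, such that
\[
-\ln\E e^{-V}\le\frac{1+\varepsilon}{(1-2\varepsilon)^{1/3}}\,T\Lambda(\lambda(x),\theta(x))+C_{K,\varepsilon}.
\]
The quantity $\E e^{-V}$ is continuous in $x$. As in the lower bound, compactness turns the sum in \eqref{eq:step4} into a Riemann sum, and
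\[
\limsup_{N\to\infty}N^{-1/3}\big(\Phi(a)-\Gamma\big)\le\frac{1+\varepsilon}{(1-2\varepsilon)^{1/3}}\,\Theta+\frac{C(K+C_{K,\varepsilon})}T+Ce_K.
\]
Let $T\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$. This proves \eqref{eq:goal} and Theorem~\ref{thm:second}.\qed

\section{Proof of Theorem~\ref{thm:HJ}}\label{sec:HJ}

\noindent\textit{Part (i).}
Write $\pp=\pp_{t,\q}$. We saw in Section~\ref{sec:first} that the sets of maximizers at different values of $u$ are ordered. So the maximizer is unique for all but countably many $u$. Since $A$ is upper semicontinuous and $\psi$ is continuous, a limit of maximizers for converging parameters $(t,y)$ is a maximizer for the limiting parameters. In particular, the increasing path $\pp$ is right-continuous on $(0,1)$. Also $\psi\ge0$ gives $c\,\pp(u)\le u^2(t+\q(u))$, so $\pp(0+)=0$ and $\pp\in Q$.

Let $(t_n,\q_n)\to(t,\q)$ in $(0,\infty)\times L^2$, and let $\pp_n$ be the corresponding largest maximizers. By optimality,
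\begin{align*}
0&\le f(t_n,\q_n)-f(t,\q)-(t_n-t)\int_0^1A(\pp)\dd u-\int_0^1\pp\,(\q_n-\q)\dd u\\
&\le|t_n-t|\,\|A(\pp_n)-A(\pp)\|_1+\|\q_n-\q\|_2\,\|\pp_n-\pp\|_2.
\end{align*}
Every subsequence has a further subsequence along which $\q_n\to\q$ almost everywhere. Along it, $\pp_n\to\pp$ almost everywhere, by uniqueness of the maximizer. The maximal values converge too, so $t_nA(\pp_n)\to tA(\pp)$ almost everywhere. Since $t>0$, bounded convergence shows that $\|A(\pp_n)-A(\pp)\|_1$ and $\|\pp_n-\pp\|_2$ tend to zero. Thus $f$ is Fr\'echet differentiable, with $\nabla_\q f=\pp$ and $\partial_tf=\int_0^1A(\pp)\dd u$. The initial condition is contained in \eqref{eq:average}.

\medskip\noindent\textit{Part (ii).}
For $p\in[0,1]$ and $y,w\in\R$, we have $(y-w)_+-py\ge-pw$. Apply this with $w=c/u^2$. For the reverse inequality, test with $\yy(u)=cu^{-2}\one_{\{u\ge\delta\}}$ and let $\delta\to0$. For $0\le\pp\le1$, this gives
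\[
\inf_{\yy\in L^2}\Big\{\Psi(\yy)-\int_0^1\pp\,\yy\dd u\Big\}=-c-c\int_0^1\pp(u)\du.
\]
So the right-hand side of \eqref{eq:Hopf} is the supremum of
\[
-c+\int_0^1\Big(tA(\pp(u))+\pp(u)\Big(\q(u)-\frac c{u^2}\Big)\Big)\dd u.
\]
It is attained at the pointwise maximizer $\pp_{t,\q}\in Q$, and it equals $f(t,\q)$.

\medskip\noindent\textit{Part (iii).}
Let $\pp=\pp_{t,0}$. Since $t\ge c$, the points $u$ with $t<c/u^2<tA(x_0)/x_0$ form a nonempty open interval in $(0,1)$. On it, $x=x_0$ gives a positive value in \eqref{eq:main}, while $x=0$ and $x=1$ do not. Hence $0<\pp<1$ on this interval. In particular $\|\pp\|_1<1$, and \cite[Proposition~5.9]{AHK} states that in this case
\[
\inf_{\yy\in Q_2}\Big\{\Psi(\yy)-\int_0^1\pp\,\yy\dd u\Big\}=-\frac c{1-\|\pp\|_1}.
\]
The function $u^{-2}$ is strictly decreasing, and $\pp$ takes values in $[0,1]$ but is not an indicator function. Therefore
\[
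1+\int_0^1\pp(u)\du>1+\int_{1-\|\pp\|_1}^1\du=\frac1{1-\|\pp\|_1}.
\]
The restricted functional at $\pp$ is thus strictly larger than $f(t,0)$.\qed

\section{Outlook}

Theorem~\ref{thm:second} does not cover paths with flat parts, and in particular it does not cover $\q=0$. For such paths, Theorems~\ref{thm:main} and~\ref{thm:rate} still apply. However, the quadratic bound \eqref{eq:gap} fails, so the maximum over generations no longer localizes. It is natural to expect \eqref{eq:second} to remain true, with the Airy constant of \cite{MZ,Mallein} in the role of $\Lambda(0)$. We have not proved this, and we do not know a closed form for $\Lambda(\theta)$.

When $A(x)/x$ is unbounded, our proof of Theorem~\ref{thm:main} passes through a truncation of $A$ near $0$, and we have not determined the order of $F_N-f$.

\end{document}
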